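\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Loss}{Loss}

\title{Optimal Reinforcement Learning\\without a Perfect Safety Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
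A safety filter lets a reinforcement learning (RL) agent train without ever failing. Oh, Nguyen, Hu, and Fisac proved that this protection costs no asymptotic return when the filter is \emph{perfect}, meaning that it blocks exactly the unsafe actions. However, even for a linear system, no finite set of noisy transitions may suffice to certify such a filter. We remove the assumption and determine the cost of doing so. First, on general Borel spaces, a filter that is conservative by a margin $\delta$ loses a return that vanishes with $\delta$ at all but countably many safety levels, and that is $O(\delta)$ at almost every level. The case $\delta=0$ is the earlier theorem. Second, for unknown $\beta$-smooth dynamics with bounded additive noise in $d$ state--action dimensions, we build a task-agnostic filter from simulator samples that is safe with probability exactly one. For almost every noise bound, it loses at most $\varepsilon$ against the best safe policy after $O(\varepsilon^{-\alpha-(d-1)/\beta})$ expected samples, where $\alpha$ is the boundary exponent of the noise ($\alpha=1$ for uniform noise). Refining the filter during training yields exact asymptotic optimality with no violations. Third, we prove a matching lower bound on the number of samples, and show that exceptional levels are unavoidable.
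\end{abstract}

\section{Introduction}

An RL agent learns by trying actions, and in a safety-critical system some actions must never be tried. A \emph{safety filter}~\cite{hsu2024} resolves this conflict by replacing dangerous proposals before they reach the plant. Oh et al.~\cite{oh2025} showed that the protection can be free: an agent that trains behind a least-restrictive filter, and keeps it at deployment, approaches the return of the best policy that never fails.

However, that theorem starts from an exact solution of the safety problem. The filter must know the maximal controlled-invariant safe set and every action that preserves it. A filter obtained from data has to leave a margin, and the theorem says nothing about any positive margin. In particular, it does not apply to the approximate filters in the experiments of~\cite{oh2025}. A plain continuity argument cannot close this gap, because an arbitrarily small margin can cut off an entire region of the state space (Section~\ref{sec:examples}).

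This leaves a basic question: \textit{Can safety and performance still be separated when the filter must be built from finitely many samples, and how many samples does that take?} We show that they can, outside a small and unavoidable set of exceptional problems, and we find the optimal sample exponent.

\textbf{Contributions.}
\textit{Our main observation is that a conservative filter should be compared with the perfect filter of a slightly harder problem, and that a monotone family of problems can change abruptly at only a few places.} We use it to strengthen the main theorem of~\cite{oh2025} in three steps.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the perfect filter by any filter with margin $\delta\ge0$. The additional loss is $O(\delta)$ at almost every safety level, with no continuity assumption in the state or action.
\item Theorem~\ref{thm:synthesis} assumes no filter at all. For unknown smooth dynamics with bounded noise, it constructs one from $O(\delta^{-\alpha-(d-1)/\beta})$ samples at almost every level, one dimension fewer than a uniform fit of the dynamics would use. It needs no stability, convexity, backup controller, or initial safe set.
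\item Theorem~\ref{thm:lower} shows that this exponent is optimal, that perfect filters cannot be certified from samples, and that the exceptional levels cannot be removed.
\end{itemize}
Throughout, the failure probability is zero over an infinite horizon, and the benchmark is the best safe policy of the true problem, with no tightening.

\section{Background and Related Work}

\paragraph{Constrained reinforcement learning.}
Constrained Markov decision processes (MDPs)~\cite{altman} limit an expected cost, and model error is usually absorbed by a positive slack in that limit. A requirement of zero failure probability leaves no such slack. Castellano et al.~\cite{castellano} study learning under almost-sure constraints in bandits and finite MDPs. In continuous spaces, unsafe actions can have arbitrarily small failure probabilities, and this is the source of our lower bound.

\paragraph{Safety filters.}
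Maximal invariant sets are classically computed by repeatedly deleting states that cannot be kept safe~\cite{bertsekas}. Liu~\cite{liu} and Li and Liu~\cite{liliu} established \emph{robust completeness} for known models: a finite computation succeeds whenever a slightly more disturbed system can be controlled. Our notion of margin and the inclusions in Proposition~\ref{prop:sandwich} adapt that idea. Refining an abstraction only where it is undecided is also an established technique~\cite{dealfaro,lazy}, and invariant sets have been computed from data in~\cite{korda,stochsampled,hashimoto}. These works concern the sets or the existence of a controller. We bound the lost return and prove an optimal sample rate for it.

\paragraph{Safety-filtered reinforcement learning.}
Shielded RL~\cite{alshiekh} enforces safety through a finite abstraction. The theorem of Oh et al.~\cite{oh2025} works on the original state space and is our starting point. Wu et al.~\cite{wu} extend it to zero-sum games. They keep the perfect filter and list imperfect filters as an open question for games. Rao et al.~\cite{rao} prove that a tabular recursion for safety and return converges to the optimal safe value, and Zhang et al.~\cite{faith} train a filter and a task policy together in high dimensions. Jun and Joa~\cite{jun} compare a filtered policy with its nominal policy under an assumed bound on their divergence. The closest result for learned filters is that of Hamel-De le Court et al.~\cite{robustshield}, who prove that shields built from samples are safe with high confidence and nearly optimal. They treat general safety formulas, but require a finite safety abstraction, and their optimality bound needs a strictly positive violation budget. It therefore does not cover the zero-failure problem of~\cite{oh2025}. We know of no earlier matching upper and lower bounds for that problem in continuous spaces.

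\paragraph{Safe model-based learning.}
Methods based on Gaussian processes~\cite{berkenkamp,vignola} explore the real system from a safe initial policy. Vignola et al.~\cite{vignola} obtain near-optimal return while meeting an expected-cost constraint with high probability. Their access model is harder than ours, since we build the filter in a simulator, as in~\cite{oh2025}. Our safety requirement is stricter.

\paragraph{Techniques from other fields.}
That a monotone optimal value is stable at almost every constraint level is a classical idea in optimization~\cite{clarke}. Adaptive bisection is known to save one dimension when approximating a suitably regular level set~\cite{bachoc,croci}. In our problem the set is a fixed point that cannot be queried, and no regularity of its boundary is assumed. Our lower bound uses the bump constructions of nonparametric boundary estimation~\cite{korostelev}.

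\section{Problem Formulation}

We place the safety-critical MDP of~\cite{oh2025} in a family indexed by a \emph{safety level} $\rho\in I=[\rho_0,\rho_1]$, such as a required clearance or a disturbance bound. We then measure the conservatism of a filter in units of $\rho$. Policies are Borel and stationary, and rewards are normalized to $[0,1]$.

\subsection{Safety-Critical Markov Decision Processes}

\begin{definition}[SC-MDP at level $\rho$]
The \emph{safety-critical MDP} $\cM_\rho=(\cS,\cA,\PP_\rho,r,\gamma,\cF_\rho)$ is the problem of maximizing
\[
V^\pi_\rho(s)=\EE\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\ \Big|\ s_0=s\Big],\qquad \gamma\in(0,1),
\]
under the transition kernel $\PP_\rho$, while avoiding the failure set $\cF_\rho$ forever with probability one.
\end{definition}

A set $\Omega$ is \emph{controlled invariant} if some policy uses, at each $s\in\Omega$, only actions with $\supp\PP_\rho(\cdot\mid s,a)\subseteq\Omega$. Let $\Omega_\rho$ be the maximal such subset of $\cS\setminus\cF_\rho$. The safe state--action pairs and the admissible policies are
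\begin{align*}
Z_\rho&=\{(s,a)\in\Omega_\rho\times\cA:\ \supp\PP_\rho(\cdot\mid s,a)\subseteq\Omega_\rho\},\\
\Pi_\rho&=\{\pi:\ \pi(\{a:(s,a)\in Z_\rho\}\mid s)=1\ \text{for all }s\in\Omega_\rho\}.
\end{align*}
A \emph{task} is a triple $(r,\gamma,\nu)$, where $\nu$ is an arbitrary initial distribution. The best safe return is
\begin{equation}
J^*(\rho)=\sup_{\pi\in\Pi_\rho}\int_{\Omega_\rho}V^\pi_\rho\,d\nu .
\end{equation}
When $\nu$ is a point mass at $s\in\Omega_\rho$, this is the benchmark $V^*_{\cM_{\rm SC}}(s)$ of~\cite{oh2025}.

\subsection{Filtered Markov Decision Processes}

\begin{definition}[Valid and $\delta$-perfect filters]
A \emph{filter} is a Borel map $\phi:D\times\cA\to\cA$ on a Borel set $D\subseteq\cS$. It is \emph{valid} at level $\rho$ if $D\cap\cF_\rho=\emptyset$ and
\[
\supp\PP_\rho(\cdot\mid s,\phi(s,a))\subseteq D\qquad\text{for all }(s,a)\in D\times\cA.
\]
For $0\le\delta\le\rho_1-\rho$, it is \emph{$\delta$-perfect} at level $\rho$ if, in addition, $D\supseteq\Omega_{\rho+\delta}$ and $\phi(s,a)=a$ for all $(s,a)\in Z_{\rho+\delta}$.
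\end{definition}

Such a filter may override a safe action only if that action is unsafe at level $\rho+\delta$. The $0$-perfect filters are the perfect filters of~\cite{oh2025}.

\begin{definition}[Filtered MDP and loss]
For a valid filter, the \emph{filtered MDP} $\cM_\phi$ has states $D$, actions $\cA$, kernel $\PP_\rho(\cdot\mid s,\phi(s,a))$, reward $r(s,\phi(s,a))$, and discount $\gamma$. With $V^\pi_\phi$ its value function, put
\[
J_\phi(\pi)=\int_D V^\pi_\phi\,d\nu,\qquad J_\phi^*=\sup_\pi J_\phi(\pi),\qquad \Loss_\rho(\phi)=J^*(\rho)-J^*_\phi .
\]
The \emph{executed policy} $\pi_{\rm exec}(\cdot\mid s)$ is the law of $\phi(s,a)$ for $a\sim\pi(\cdot\mid s)$.
\end{definition}

\begin{remark}[Initial states]
An episode whose initial state lies outside $D$ is not started and earns zero. The loss thus charges the filter in full for every feasible initial state that it declines. A $\delta$-perfect filter declines none if $\nu(\Omega_{\rho+\delta})=1$. For $\delta=0$, this condition is the safe initialization assumed in~\cite{oh2025}.
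\end{remark}

\section{Safe Reinforcement Learning Theory}

We first bound the loss of any $\delta$-perfect filter. We then construct such a filter from samples and show that the construction has the optimal rate. We write $\Leb$ for Lebesgue measure and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$.

\subsection{Learning under an Imperfect Filter}

\begin{assumption}[Standing assumptions]\label{ass:general}
For all $\rho\le\rho'$ in $I$:
\begin{enumerate}
\item (\emph{Measurability}) $\cS$ and $\cA$ are Borel spaces, $\PP_\rho$ and $r$ are Borel, $\Omega_\rho$ is closed, and $\Pi_\rho\neq\emptyset$.
\item (\emph{Nesting}) $Z_{\rho'}\subseteq Z_\rho$, and hence $\Omega_{\rho'}\subseteq\Omega_\rho$.
\item (\emph{Dependence on the level}) $\TV(\PP_\rho(\cdot\mid s,a),\PP_{\rho'}(\cdot\mid s,a))\le\kappa(\rho'-\rho)$ for all $(s,a)$, with a fixed $\kappa\ge0$.
\end{enumerate}
\end{assumption}

For a fixed kernel and failure sets $\cF_\rho=\{g<\rho\}$ given by a margin function $g$, items 2 and 3 hold automatically with $\kappa=0$. Define
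\[
\bar\kappa=\frac{\gamma\kappa}{(1-\gamma)^2},\qquad \Phi(\rho)=J^*(\rho)-\bar\kappa\rho,\qquad \Delta=\frac1{1-\gamma}+\bar\kappa(\rho_1-\rho_0).
\]

\begin{theorem}[Safe and near-optimal RL under an imperfect filter]\label{thm:main}
Let Assumption~\ref{ass:general} hold, and let $\phi$ be $\delta$-perfect at level $\rho$.
\begin{enumerate}
\item \textbf{Safe learning.} However actions are proposed, a filtered trajectory started in $D$ almost surely never enters $\cF_\rho$.
\item \textbf{Convergence.} $\cM_\phi$ is a stationary discounted MDP with rewards in $[0,1]$. Convergence guarantees for such MDPs apply to it, under their own side conditions.
\item \textbf{Optimality under safety filtering.} If $J_\phi(\pi)\ge J^*_\phi-\varepsilon$, then $\pi_{\rm exec}$ extends to a policy in $\Pi_\rho$, and
\begin{equation}\label{eq:main}
J^*(\rho)\ \ge\ \int_D V^{\pi_{\rm exec}}_\rho\,d\nu\ \ge\ J^*(\rho)-\varepsilon-\bigl[\Phi(\rho)-\Phi(\rho+\delta)\bigr].
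\end{equation}
\item \textbf{Cost of the margin.} For all but countably many $\rho\in I$, the bracket in~\eqref{eq:main} tends to zero as $\delta\downarrow0$. Moreover, there is a function $\Gamma:I\to[0,\infty]$, independent of $\phi$ and $\delta$, such that for $\delta>0$ and $\lambda>0$,
\begin{equation}\label{eq:linear}
\Loss_\rho(\phi)\le\Phi(\rho)-\Phi(\rho+\delta)\le\Gamma(\rho)\,\delta,\qquad
\Leb\{\Gamma>\lambda\}\le\frac{10\Delta}{\lambda}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Relation to the perfect-filter theorem]
A constant family, $\delta=0$, and point masses $\nu$ give Theorem~1 of~\cite{oh2025}. Claims 1 and 2 are proved as they are there. The new content is claims 3 and 4 for $\delta>0$.
\end{remark}

\subsection{Learning the Filter}

Let $\|\cdot\|$ be the maximum norm, $B=[-1,1]^n$, $d=n+m$, and $X=[0,1]^d$. For $\beta\ge1$, put $\ell=\lceil\beta\rceil-1$. The H\"older class $\cH(\beta,L)$ consists of the $C^\ell$ maps $f:X\to\RR^n$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, with those of order $\ell$ being $(\beta-\ell)$-H\"older with constant $L$. Every such map is $dL$-Lipschitz.

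\begin{assumption}[Unknown dynamics with bounded noise]\label{ass:smooth}
Let $\cS=\RR^n$ and $\cA=[0,1]^m$ with $n,m\ge1$, and let $I\subset(0,1]$.
\begin{enumerate}
\item (\emph{Constraints}) At every level, the failure set is the complement of a finite union $K\subseteq[0,1]^n$ of closed boxes. States outside $[0,1]^n$ are absorbing. The reward is Borel.
\item (\emph{Dynamics}) From $z=(s,a)\in X$, the next state is $f(z)+\rho w$, where $f\in\cH(\beta,L)$.
\item (\emph{Noise}) The density $q(w\mid z)$ is jointly Borel. In $w$, it vanishes outside $B$, is positive in the interior of $B$, and is nonincreasing along rays from the origin. For some $\alpha\ge1$ and $c_w>0$, each event $\{w_i>1-t\}$ and $\{w_i<-1+t\}$ has probability at least $c_wt^\alpha$, for all $z$, $i$, and $t\in(0,1]$.
\end{enumerate}
\end{assumption}

Uniform noise and centered Gaussian noise truncated to $B$ satisfy item 3 with $\alpha=1$. Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:general} with $\kappa=n/\rho_0$ (Lemma~\ref{lem:geometry}).

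\begin{definition}[Sound synthesis]
A \emph{synthesis procedure} is given $K,\rho,\beta,L$. Using a random seed and measurable rules, it adaptively chooses queries $z_i\in X$, receives simulator samples $y_i\sim\PP_\rho(\cdot\mid z_i)$, and after $N$ queries outputs a filter. It is \emph{sound} if, for every $f\in\cH(\beta,L)$, it almost surely halts with a valid filter.
\end{definition}

\paragraph{The procedure.}
We maintain a set $Z^-$ of pairs known to be safe and a set $Z^+$ of pairs not yet ruled out, and sample only near their difference. For $Y\subseteq X$, write
\[
\dom Y=\{s\in K:\ (s,a)\in Y\text{ for some }a\}.
\]
Let $h_k=2^{-k}$ and $\eta_k=C_0h_k^\beta$, with $C_0=C_0(d,\beta,L)$ given in Appendix~\ref{app:implementation}. Let $k_0$ be the least $k\ge0$ with $2\eta_k+dLh_k\le\rho_0$. Given $\delta>0$, let $k_1$ be the least $k\ge k_0$ with $2\eta_k\le\delta$. Dyadic cubes are half-open, except on the upper faces of $X$, so those of a given side partition $X$. The cubes of side $2^{-\lceil\beta k_1\rceil}$ are called \emph{cells}.

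Start from $Z^-_{k_0-1}=\emptyset$ and $Z^+_{k_0-1}=X$. For $k=k_0,\dots,k_1$, let $U_k=Z^+_{k-1}\setminus Z^-_{k-1}$ and perform two steps.
\begin{enumerate}
\item \textbf{Fit.} On each dyadic cube of side $h_k$ that meets $U_k$, build a model $\hat f_k$ that is constant on cells and satisfies $\|\hat f_k-f\|\le\eta_k$ (Lemma~\ref{lem:fit}).
\item \textbf{Prune.} For a radius $c$, start from $Y=Z^+_{k-1}$. While some cell in $Y\cap U_k$ has $\hat f_k+cB\not\subseteq\dom Y$, delete it from $Y$. Let $Z^-_k$ be the result for $c=\rho+\eta_k$, and $Z^+_k$ the result for $c=\rho-\eta_k$.
\end{enumerate}
All these sets are unions of cells. Output the filter on $D=\dom Z^-_{k_1}$ that keeps $a$ when $(s,a)\in Z^-_{k_1}$. Otherwise it plays the action coordinate of the center of the first cell of $Z^-_{k_1}$ that meets $\{s\}\times\cA$.

\begin{theorem}[Safe and optimal RL with a learned filter]\label{thm:synthesis}
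Let Assumption~\ref{ass:smooth} hold, let $0<\delta\le\rho_1-\rho$, and put
\[
p=\alpha+\frac{d-1}{\beta}.
\]
The procedure, which is not given $f$, $q$, or the task, has the following properties.
\begin{enumerate}
\item \textbf{Safety with probability one.} At every level, it almost surely halts with a $\delta$-perfect filter. Theorem~\ref{thm:main} therefore applies to its output, for every task.
\item \textbf{Sample complexity.} There is a function $\Lambda:I\to[0,\infty]$, depending only on $f$ and $K$, such that
\[
\EE N\le C\min\bigl\{(1+\Lambda(\rho))\,\delta^{-p},\ \delta^{-p-1/\beta}\bigr\},\qquad \Leb\{\Lambda>\lambda\}\le\frac{10}{\lambda}\quad(\lambda>0).
\]
The constant $C$ depends only on $n,m,\beta,L,\alpha,c_w,\rho_0$.
\item \textbf{Exact asymptotic optimality.} Let $\phi_i$ be the output for $\delta=(\rho_1-\rho)/i$. Suppose that the returns of an RL algorithm run on $\cM_{\phi_i}$ converge almost surely to $J^*_{\phi_i}$, for each $i$. For all but countably many $\rho$, interleaving these runs yields filter--policy pairs whose returns converge almost surely to $J^*(\rho)$. Almost surely, no training episode fails.

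If $r$ is continuous and $q$ does not depend on $z$, such an algorithm exists. For fixed $\gamma$ and $\nu$, one countable exceptional set serves for all continuous rewards.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:synthesis}.
\end{proof}

The converse uses two linear systems, \emph{Wall} and \emph{Alcove}, defined in Section~\ref{sec:examples}. Wall has a family of Lipschitz rewards $r_\theta$, and $\overline{\Loss}_\rho$ is the loss averaged over a uniform $\theta$ that is not revealed to the procedure.

\begin{theorem}[Limits of filter synthesis]\label{thm:lower}
In Assumption~\ref{ass:smooth}, let $L\ge2$, and let $q$ be known and independent of $z$, with $\Pr[w_1<-1+t]\le C_wt^\alpha$ for $t\in(0,1]$. Let $\phi$ be the output of any sound procedure.
\begin{enumerate}
\item \textbf{No perfect filter.} On Wall, at every level, $\phi$ is almost surely not perfect.
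\item \textbf{Optimal exponent.} On Wall, at every level, if $\EE N\le\bar N$ with $\bar N\ge1$, then
\[
\EE\,\overline{\Loss}_\rho(\phi)\ge c\,\bar N^{-1/p},
\]
where $c>0$ depends only on $n,m,\beta,\alpha,C_w,\rho_0$. For uniform noise and $\alpha=1$, this also holds for procedures that are valid only with probability at least $9/10$ for each $f$, even if invalid outputs are assigned zero loss.
\item \textbf{Exceptional levels.} On Alcove at $\rho=1/10$, almost surely $\Loss_\rho(\phi)\ge\frac{2}{5(1-\gamma)}$, however many samples are drawn.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[The rates match]
Fix $\tau\in(0,1]$. The levels with $\Gamma>20\Delta/\tau$ or $\Lambda>20/\tau$ have measure at most $\tau$. At every other level $\rho<\rho_1$, the choice $\delta=\min\{\tau\varepsilon/(20\Delta),\rho_1-\rho\}$ gives loss at most $\varepsilon$ with
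\[
\EE N\le21C\tau^{-1}\delta^{-p}=O(\varepsilon^{-p}).
\]
The discarded levels depend on $f$, $q$, $r$, and $\nu$, but this choice of $\delta$ and the constants do not. The same bound holds for $\overline{\Loss}_\rho$, because the average of $\Phi$ over $\theta$ is again nonincreasing with total decrease at most $\Delta$, which is all that the proof of claim 4 uses. By Theorem~\ref{thm:lower}, a sound task-agnostic procedure needs $\Omega(\varepsilon^{-p})$ samples.
\end{remark}

\begin{remark}[Recipe for safe RL]
Treat certified model error as extra disturbance, and collect more data only where safety is undecided. Train and deploy behind the resulting filter. Model error is never propagated along a trajectory, so unstable dynamics do not cause exponential growth in the bounds.
\end{remark}

\section{Examples}\label{sec:examples}

We report no numerical experiments. The following systems can be solved exactly, and they exhibit the typical and the exceptional case of Theorem~\ref{thm:main}. In both, $\nu$ is uniform on $K$.

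\textbf{Wall.}
Let $K=[0,1]^n$ and $I\subset(0,1/2)$. Write $a=(a_1,a')$ and, for $\theta\in[0,1]^{m-1}$, put
\[
f_0(s,a)=\Bigl(\frac{1+a_1}2,\frac12,\dots,\frac12\Bigr),\qquad r_\theta(s,a)=\frac{1+a_1-\|a'-\theta\|}{2}.
\]
For $m=1$, the norm term is zero. Here $\Omega_\rho=K$, an action is safe exactly when $a_1\le1-2\rho$, and $J^*(\rho)=(1-\rho)/(1-\gamma)$ for every $\theta$. The filter that clips $a_1$ at $1-2(\rho+\delta)$ is $\delta$-perfect and loses exactly $\delta/(1-\gamma)$. Thus the linear rate in~\eqref{eq:linear} cannot be improved.

\textbf{Alcove.}
Let $n=m=1$, $K=[0,\frac15]\cup[\frac25,1]$, $f(s,a)=a$, $r(s,a)=1-a$, and $I=[\frac1{20},\frac15]$. Again $\Omega_\rho=K$. The alcove $[0,\frac15]$ pays best, but the noise fits inside it only when $\rho\le\frac1{10}$. Hence
\[
(1-\gamma)J^*(\rho)=\begin{cases}1-\rho,&\rho\le\frac1{10},\\[2pt] \frac35-\rho,&\rho>\frac1{10}.\end{cases}
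\]
At every level other than $\frac1{10}$, a small margin costs $O(\delta)$. At $\frac1{10}$, an arbitrarily small margin can exclude the alcove.

\section{Conclusion}

Safety and performance can be separated without a perfect filter. At almost every safety level, a margin $\delta$ costs $O(\delta)$ in return. For smooth systems with bounded additive noise, the optimal sample cost of a task-agnostic filter with loss $\varepsilon$ is of order $\varepsilon^{-\alpha-(d-1)/\beta}$ at almost every level. For uniform noise, accepting a small probability of an invalid filter does not lower this exponent.

The synthesis theorem requires a simulator that can be queried at unsafe pairs, a known smoothness bound, and full-dimensional noise with known support. Its computation is exponential in the dimension, and its sample count covers the filter only, since the cost of task learning depends on the RL algorithm. We do not settle degenerate noise or the game setting of~\cite{wu}.

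\appendix

\section{Theoretical Results and Proofs}

\subsection{Imperfect Filters}\label{app:main}

The first two lemmas are versions of the Hardy--Littlewood maximal inequality and of the simulation lemma~\cite{kearns}.

\begin{lemma}[Monotone functions are rarely steep]\label{lem:maximal}
Let $u:\RR\to\RR$ be nonincreasing with $\sup u-\inf u\le R<\infty$, and put
\[
u^\sharp(x)=\sup_{t>0}\frac{u(x-t)-u(x+t)}{t}.
\]
Then $u^\sharp$ is Borel, and $\Leb\{u^\sharp>\lambda\}\le10R/\lambda$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
By monotonicity, the supremum may be taken over rational $t$, which gives measurability. For each $x$ with $u^\sharp(x)>\lambda$, choose an interval $[x-t,x+t]$ across which $u$ decreases by more than $\lambda t$. The radii are at most $R/\lambda$. By the Vitali covering lemma, there is a countable disjoint subfamily, with radii $t_i$, whose fivefold dilates cover all the intervals. Disjointness gives $\lambda\sum_it_i\le R$, and the dilates have total length $10\sum_it_i$.
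\end{proof}

\begin{lemma}[Changing the level]\label{lem:shift}
Let Assumption~\ref{ass:general} hold, and let $\rho\le\rho'$ and $\pi'\in\Pi_{\rho'}$. If a policy $\pi$ agrees with $\pi'$ on $\Omega_{\rho'}$, then
\[
V^\pi_\rho(s)\ge V^{\pi'}_{\rho'}(s)-\bar\kappa(\rho'-\rho)\qquad\text{for all }s\in\Omega_{\rho'}.
\]
\end{lemma}

\begin{proof}
Assume $\Omega_{\rho'}\ne\emptyset$. Write $V=V^\pi_\rho$, $V'=V^{\pi'}_{\rho'}$, and $e=\sup_{\Omega_{\rho'}}(V'-V)$. At $s\in\Omega_{\rho'}$ the immediate rewards agree, so
\[
V'(s)-V(s)=\gamma\int\bigl[\PP_{\rho'}(V'-V)+(\PP_{\rho'}-\PP_\rho)V\bigr](s,a)\,\pi'(da\mid s).
\]
The first term is at most $e$ for $\pi'$-almost every $a$, since the next state lies in $\Omega_{\rho'}$. The second is at most $\kappa(\rho'-\rho)/(1-\gamma)$, since $0\le V\le1/(1-\gamma)$. Thus $e\le\gamma e+\gamma\kappa(\rho'-\rho)/(1-\gamma)$, which rearranges to the claim.
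\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(\emph{Safe learning}) From any $s\in D$ and any proposal, the next state lies in $D$ almost surely. Induction and a countable union over time show that the trajectory stays in $D$, which is disjoint from $\cF_\rho$.

(\emph{Convergence}) The kernel and reward of $\cM_\phi$ are compositions of time-invariant Borel maps, and the reward takes values in $[0,1]$.

(\emph{Optimality under safety filtering}) For a fixed action $a_0$, the policy $s\mapsto\phi(s,a_0)$ shows that $D$ is controlled invariant. Hence $D\subseteq\Omega_\rho$, and $(s,\phi(s,a))\in Z_\rho$ on $D\times\cA$. Fix $\pi_0\in\Pi_\rho$ and extend every executed policy by $\pi_0$ outside $D$. The extension belongs to $\Pi_\rho$. Started in $D$, the states and executed actions of $\pi$ in $\cM_\phi$ have the same law as the states and actions of $\pi_{\rm exec}$ in $\cM_\rho$. Since rewards are nonnegative,
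\begin{equation}\label{eq:exec}
J_\phi(\pi)=\int_DV_\rho^{\pi_{\rm exec}}\,d\nu\le J^*(\rho).
\end{equation}
Now use any $\pi'\in\Pi_{\rho+\delta}$ as the task policy. Because $\phi$ is $\delta$-perfect, $\pi'_{\rm exec}$ agrees with $\pi'$ on $\Omega_{\rho+\delta}\subseteq D$. Lemma~\ref{lem:shift} gives
\[
J_\phi(\pi')\ge\int_{\Omega_{\rho+\delta}}V^{\pi'}_{\rho+\delta}\,d\nu-\bar\kappa\delta .
\]
Taking the supremum yields $J^*_\phi\ge J^*(\rho+\delta)-\bar\kappa\delta$, that is, $\Loss_\rho(\phi)\le\Phi(\rho)-\Phi(\rho+\delta)$. Together with~\eqref{eq:exec}, this proves~\eqref{eq:main}.

(\emph{Cost of the margin}) Let $\rho\le\rho'$ be any levels and $\pi'\in\Pi_{\rho'}$. By nesting, the policy that follows $\pi'$ on $\Omega_{\rho'}$ and a member of $\Pi_\rho$ elsewhere belongs to $\Pi_\rho$. Lemma~\ref{lem:shift} then gives $J^*(\rho)\ge J^*(\rho')-\bar\kappa(\rho'-\rho)$. So $\Phi$ is nonincreasing and has at most countably many discontinuities. Its total decrease is at most $\Delta$, because $0\le J^*\le1/(1-\gamma)$. Extend $\Phi$ to $\RR$ by its endpoint values and put $\Gamma=\Phi^\sharp$. Then
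\[
\Phi(\rho)-\Phi(\rho+\delta)\le\Phi(\rho-\delta)-\Phi(\rho+\delta)\le\Gamma(\rho)\delta,
\]
and Lemma~\ref{lem:maximal} gives the measure bound.
\end{proof}

\subsection{Filter Synthesis}\label{app:synthesis}

Assumption~\ref{ass:smooth} is in force, so $\supp\PP_\rho(\cdot\mid z)=f(z)+\rho B$ for $z\in X$. For $c\ge0$, call $Y\subseteq X$ \emph{$c$-invariant} if $f(z)+cB\subseteq\dom Y$ for all $z\in Y$. Let $W_c$ be the union of all $c$-invariant sets. It is $c$-invariant, and it shrinks as $c$ grows. Also,
\begin{equation}\label{eq:fixed}
z\in W_c\iff f(z)+cB\subseteq\dom W_c\qquad(z\in X),
\end{equation}
because adding a point with the property on the right preserves $c$-invariance.

\begin{lemma}[Geometry of the safe sets]\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item[(a)] Each $W_c$ is compact. For $\rho\in I$, we have $\Omega_\rho=\dom W_\rho$ and $Z_\rho=W_\rho\cap(K\times\cA)$.
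\item[(b)] Let $c,t\ge0$ and $z'\in X$. If $z\in W_{c+t}$ and $\|f(z')-f(z)\|\le t$, then $z'\in W_c$.
\item[(c)] Assumption~\ref{ass:general} holds with $\kappa=n/\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z_i\in W_c$ converge to $z$, and let $b\in B$. Then $s_i=f(z_i)+cb$ lies in $K$, and $(s_i,a_i)\in W_c$ for some $a_i$. Passing to a subsequence along which $a_i$ converges shows that $f(z)+cb\in\dom\overline{W_c}$. So $\overline{W_c}$ is $c$-invariant and equals $W_c$.

The set $\dom W_\rho$ is therefore compact. Since $W_\rho$ is compact, the lexicographically least $a$ with $(s,a)\in W_\rho$ is a Borel function of $s\in\dom W_\rho$. This policy makes $\dom W_\rho$ controlled invariant. Conversely, let $\Omega\subseteq K$ be controlled invariant, and put $Y=\{z\in X:f(z)+\rho B\subseteq\Omega\}$. Then $\Omega\subseteq\dom Y$, so $Y$ is $\rho$-invariant and $\Omega\subseteq\dom W_\rho$. Hence $\Omega_\rho=\dom W_\rho$, and the formula for $Z_\rho$ follows from~\eqref{eq:fixed}.

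(b) We have $f(z')+cB\subseteq f(z)+(c+t)B\subseteq\dom W_{c+t}\subseteq\dom W_c$. Apply~\eqref{eq:fixed}.

(c) Part (a) and its proof give closedness, an admissible policy, and nesting. Fix $z$, and let $q_\rho(x)=\rho^{-n}q(x/\rho\mid z)$. For $\rho\le\rho'$, monotonicity along rays gives $q_{\rho'}\ge(\rho/\rho')^nq_\rho$. The total variation distance is thus
\[
1-\int\min(q_\rho,q_{\rho'})\le1-(\rho/\rho')^n\le n(\rho'-\rho)/\rho_0.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:fit}, almost surely every Fit step halts and meets its error bound. We work on that event.

\begin{proposition}[Inner and outer approximation]\label{prop:sandwich}
For $k_0\le k\le k_1$, the set $Z_k^-$ is $\rho$-invariant, and
\[
W_{\rho+2\eta_k}\subseteq Z^-_k\subseteq W_\rho\subseteq Z^+_k\subseteq W_{\rho-2\eta_k}.
\]
\end{proposition}

\begin{proof}
Assume inductively that $Z^-_{k-1}$ is $\rho$-invariant and $W_\rho\subseteq Z^+_{k-1}$. Both hold for $k=k_0$. Write $\eta=\eta_k$ and $\hat f=\hat f_k$, and note that $\rho-2\eta\ge0$.

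Call $Y\subseteq Z^+_{k-1}$ \emph{$c$-stable} if $\hat f(z)+cB\subseteq\dom Y$ for all $z\in Y\cap U_k$. Pruning at radius $c$ ends with a $c$-stable set containing $Z^-_{k-1}$. This set contains every $c$-stable set $Y'$. Indeed, as long as the current set $Y$ contains $Y'$, any cell of $U_k$ that meets $Y'$ has $\hat f+cB\subseteq\dom Y'\subseteq\dom Y$ and cannot be deleted.

(\emph{Invariance}) If $z\in Z^-_k\cap U_k$, then
\[
f(z)+\rho B\subseteq\hat f(z)+(\rho+\eta)B\subseteq\dom Z^-_k.
\]
Every other $z\in Z_k^-$ belongs to $Z^-_{k-1}$, so $f(z)+\rho B\subseteq\dom Z^-_{k-1}\subseteq\dom Z^-_k$. Thus $Z^-_k$ is $\rho$-invariant and lies in $W_\rho$. Likewise, if $z\in Z^+_k\cap U_k$, then
\[
f(z)+(\rho-2\eta)B\subseteq\hat f(z)+(\rho-\eta)B\subseteq\dom Z^+_k.
\]
The other points of $Z_k^+$ form the $\rho$-invariant set $Z^-_{k-1}$. Thus $Z^+_k$ is $(\rho-2\eta)$-invariant and lies in $W_{\rho-2\eta}$.

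(\emph{Permissiveness}) Let $b\in\{\rho,\rho+2\eta\}$. Then $W_b\subseteq W_\rho\subseteq Z^+_{k-1}$, and every $z\in W_b\cap U_k$ satisfies
\[
\hat f(z)+(b-\eta)B\subseteq f(z)+bB\subseteq\dom W_b.
\]
So $W_b$ is $(b-\eta)$-stable. The two values of $b$ give $W_\rho\subseteq Z^+_k$ and $W_{\rho+2\eta}\subseteq Z^-_k$.
\end{proof}

Put $v(c)=\Leb(W_c)$ for $c\ge0$ and $v(c)=v(0)$ for $c<0$, and define $\Lambda=v^\sharp$. Since $v$ is nonincreasing with values in $[0,1]$, Lemma~\ref{lem:maximal} gives $\Leb\{\Lambda>\lambda\}\le10/\lambda$.

\begin{proposition}[Few cubes remain undecided]\label{prop:count}
For $k_0<k\le k_1$, at most $C_1\Lambda(\rho)h_k^{1-d}$ dyadic cubes of side $h_k$ meet $U_k$, where $C_1=2^{\beta+1}C_0+dL$.
\end{proposition}

\begin{proof}
Let $t=2\eta_{k-1}+dLh_k$. Then $t\le\rho_0$ by the choice of $k_0$, and $t\le C_1h_k$ because $\beta\ge1$. Suppose a cube $Q$ of side $h_k$ contains a point $z\in U_k$. Proposition~\ref{prop:sandwich} gives
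\[
z\in W_{\rho-2\eta_{k-1}}\setminus W_{\rho+2\eta_{k-1}}.
\]
Every $z'\in Q$ has $\|f(z')-f(z)\|\le dLh_k$. By Lemma~\ref{lem:geometry}(b), $z'\in W_{\rho-t}$. By the same lemma with the points exchanged, $z'\notin W_{\rho+t}$. So the whole cube lies in $W_{\rho-t}\setminus W_{\rho+t}$, a set of volume $v(\rho-t)-v(\rho+t)\le\Lambda(\rho)t$. The cubes are disjoint and each has volume $h_k^d$.
\end{proof}

\begin{lemma}[Countably many task policies suffice]\label{lem:countable}
Let $r$ be continuous, let $q$ be independent of $z$, and let $\phi$ be an output of the procedure. Let $\cA_0$ be the set of actions with dyadic rational coordinates. Let $\Pi_{\rm grid}$ be the countable set of maps $[0,1]^n\to\cA_0$ that are constant on the cubes of some dyadic grid. Then $\sup_{\pi\in\Pi_{\rm grid}}J_\phi(\pi)=J^*_\phi$.
\end{lemma}

\begin{proof}
The Bellman operator of $\cM_\phi$ with actions restricted to $\cA_0$ is a contraction on the bounded Borel functions on $D$. Let $V$ be its fixed point, extended by zero outside $D$. Put
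\[
Q(s,a)=r(s,\phi(s,a))+\gamma(\PP_\rho V)(s,\phi(s,a)).
\]
Translation is continuous in $L^1$, so $\PP_\rho V$ is continuous on $X$. For fixed $s$, the cells partition $\cA$ into cubes, on each of which $\phi(s,\cdot)$ is the identity or a constant. Thus $Q(s,\cdot)$ is continuous on each cube, and $\cA_0$ is dense in each. It follows that $V(s)\ge Q(s,a)$ for all $a\in\cA$, so $V$ dominates the value of every policy.

Fix $\varepsilon>0$, and let $\pi(s)$ be the first $a\in\cA_0$ with $Q(s,a)\ge V(s)-(1-\gamma)\varepsilon$. Then $J_\phi(\pi)\ge J_\phi^*-\varepsilon$. Let $\mu(E)=\sum_t\gamma^t\Pr_\pi[s_0\in D,\ s_t\in E]$, a finite Borel measure on $D$. Finite unions of dyadic cubes form an algebra that generates the Borel sets of $[0,1]^n$, so they approximate every Borel set in $\mu$-measure. Apply this to finitely many level sets of $\pi$ that carry nearly all the mass. We obtain $\pi'\in\Pi_{\rm grid}$ with $\mu\{\pi'\ne\pi\}\le(1-\gamma)\varepsilon$. Coupling the two trajectories until their actions first differ gives
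\[
J_\phi(\pi)-J_\phi(\pi')\le\frac{\mu\{\pi'\neq\pi\}}{1-\gamma}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synthesis}]
(\emph{Safety with probability one}) Pruning halts because there are finitely many cells. The output is Borel, and $(s,\phi(s,a))\in Z^-_{k_1}$ on $D\times\cA$. That set is $\rho$-invariant and $D=\dom Z^-_{k_1}\subseteq K$, so $\phi$ is valid. Since $2\eta_{k_1}\le\delta$, Proposition~\ref{prop:sandwich} gives $W_{\rho+\delta}\subseteq Z^-_{k_1}$. By Lemma~\ref{lem:geometry}(a), $\phi$ is $\delta$-perfect.

(\emph{Sample complexity}) By Lemma~\ref{lem:fit}, a cube at stage $k$ costs at most $C_2h_k^{-\alpha\beta}$ samples in expectation, conditionally on the past. Stage $k_0$ has $h_{k_0}^{-d}$ cubes, and Proposition~\ref{prop:count} bounds the later counts almost surely. Hence
\[
\EE N\le C_2h_{k_0}^{-d-\alpha\beta}+C_1C_2\Lambda(\rho)\sum_{k_0<k\le k_1}h_k^{-\beta p}.
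\]
The first term is a constant, and the geometric sum is at most $2h_{k_1}^{-\beta p}$. If $k_1>k_0$, the minimality of $k_1$ gives $h_{k_1}^{\beta}>\delta/(2^{\beta+1}C_0)$. As $\delta\le1$, the first bound follows. Using the trivial count $h_k^{-d}$ at every stage gives the second.

(\emph{Exact asymptotic optimality}) Condition on the filters $\phi_i$. If $\Phi$ is continuous at $\rho$, Theorem~\ref{thm:main} gives $\sup_iJ^*_{\phi_i}=J^*(\rho)$. In round $j$, advance each of the first $j$ runs by one iteration. Estimate the return of each current policy, behind its own filter, from $j$ fresh episodes truncated after $j$ steps. Output the pair with the highest estimate.

By Hoeffding's inequality, some estimate in round $j$ errs by more than $j^{-1/4}+\gamma^j/(1-\gamma)$ with probability at most $2j\exp(-2(1-\gamma)^2\sqrt j)$. These probabilities are summable, so the largest error tends to zero almost surely. The lower limit of the output returns is therefore at least $J^*_{\phi_i}$ for every $i$. By~\eqref{eq:exec}, the returns never exceed $J^*(\rho)$, so they converge to it. There are countably many episodes, each behind a valid filter, so almost surely none fails.

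Under the hypotheses of Lemma~\ref{lem:countable}, apply the same selection rule in round $j$ to the first $j$ members of $\Pi_{\rm grid}$. This is an algorithm whose returns on $\cM_{\phi_i}$ converge almost surely to $J^*_{\phi_i}$.

Finally, take a countable uniformly dense set of continuous rewards $X\to[0,1]$, and exclude the discontinuities of $\Phi$ for each of them. Replacing $r$ by $r'$ changes the loss of any valid filter by at most $2\sup_X|r-r'|/(1-\gamma)$. At every remaining level, therefore, $\Loss_\rho(\phi_i)\to0$ for all continuous rewards, which is all that the argument above requires.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

The hypotheses of Theorem~\ref{thm:lower} are in force. A sample $(z_i,y_i)$ \emph{refutes} a map $f'$ if $y_i-f'(z_i)$ lies outside the interior of $\rho B$.

\begin{lemma}[Validity for unrefuted models]\label{lem:refute}
Fix $f,f'\in\cH(\beta,L)$, and run a sound procedure on $f$. Almost surely, either some sample refutes $f'$ or the output is valid for $f'$.
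\end{lemma}

\begin{proof}
Fix $k$, and describe a run with $N=k$ by its seed and $(y_1,\dots,y_k)$, which determine the queries and the output. Let $\sigma$ be the product of the law of the seed and Lebesgue measure. Under $f'$, these runs have $\sigma$-density
\[
\prod_{i\le k}\rho^{-n}q\bigl((y_i-f'(z_i))/\rho\bigr),
\]
which is positive on every run that does not refute $f'$. By soundness, the nonrefuting runs whose output is invalid for $f'$ form a $\sigma$-null set. Under $f$, runs with $N=k$ also have a $\sigma$-density, so this set has probability zero. Take the union over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e_1$ be the first coordinate vector. Both example maps $f$ lie in $\cH(\beta,1)$, so $f+te_1\in\cH(\beta,L)$ for $t\in[0,1]$. Almost surely, a run has finitely many samples, all with noise in the interior of $B$. It then leaves $f+te_1$ unrefuted for all sufficiently small $t>0$. Applying Lemma~\ref{lem:refute} to each rational $t$, we obtain:
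\begin{equation}\label{eq:shifted}
\text{almost surely, $\phi$ is valid for both $f$ and $f+te_1$ for some $t\in(0,\tfrac1{10})$.}
\end{equation}

(\emph{No perfect filter}) On Wall, an action with $a_1=1-2\rho$ is safe for $f_0$ and unsafe for $f_0+te_1$. A perfect filter would execute it, contrary to~\eqref{eq:shifted}.

(\emph{Optimal exponent}) We construct many alternatives, show that most remain unrefuted, and bound the return lost to each.

\emph{Step 1: alternatives.} Fix a smooth $\psi:\RR^{d-1}\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^{d-1}$ and is supported in $(-\frac12,\frac12)^{d-1}$. For an integer $1/h\ge1$, divide $[0,1]^{d-1}$ into $M=h^{1-d}$ cubes with centers $x_1,\dots,x_M$. Put
\[
\eta=c_0h^\beta,\qquad \psi_j(s,a)=\psi\Bigl(\frac{(s,a')-x_j}{h}\Bigr),\qquad f_j=f_0+\eta\psi_je_1.
\]
The derivatives of $\eta\psi_j$ of order $i\le\ell$ are $O(c_0h^{\beta-i})$, and those of order $\ell$ have $(\beta-\ell)$-H\"older constant $O(c_0)$. So we can fix $0<c_0\le\min\{\rho_0,\frac1{16}\}$, independent of $h$, such that every $f_j$ lies in $\cH(\beta,2)$. Let $1/h$ be the least positive integer with $2C_wh^{\beta p}\bar N\le1$. Since $\bar N\ge1$, $\eta/\rho\le h^\beta$, and $\beta p=\alpha\beta+d-1$, there is $c_1>0$ with
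\begin{equation}\label{eq:choice}
\eta\ge c_1\bar N^{-1/p},\qquad C_w(\eta/\rho)^\alpha\bar N\le M/2 .
\end{equation}

\emph{Step 2: most alternatives survive.} Run the procedure on $f_0$. The $\psi_j$ have disjoint supports, so almost surely each sample refutes at most one $f_j$. To do so, its noise must have first coordinate at most $-1+\eta/\rho$. Given the past, this has probability at most $C_w(\eta/\rho)^\alpha$. The event $\{N\ge i\}$ is determined before the $i$th sample, so the expected number of refuted alternatives is at most $C_w(\eta/\rho)^\alpha\,\EE N\le M/2$. Let $G$ be the set of $j$ such that $\phi$ is valid for both $f_0$ and $f_j$. Lemma~\ref{lem:refute} gives $\EE|G|\ge M/2$.

\emph{Step 3: each survivor costs return.} Let $j\in G$. Validity for $f_j$ forces every action $a$ executed at a state $s\in D$ to satisfy $a_1\le1-2\rho-2\eta\psi_j(s,a)$. Hence
\[
r_\theta(s,a)\le1-\rho-\eta\psi_j(s,a)-\tfrac12\|a'-\theta\|.
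\]
Suppose $\|(s,\theta)-x_j\|\le h/8$. If $\|a'-\theta\|\le h/8$, then $\psi_j(s,a)=1$. Otherwise $\frac12\|a'-\theta\|>h/16\ge\eta$. In both cases the reward is at most $1-\rho-\eta$. All later rewards are at most $1-\rho$, so every filtered policy started at $s$ falls short of $(1-\rho)/(1-\gamma)$ by at least $\eta$. If instead $s\notin D$, the shortfall is $(1-\rho)/(1-\gamma)\ge\eta$.

The sets $\{(s,\theta):\|(s,\theta)-x_j\|\le h/8\}$ are disjoint and have volume $4^{1-d}/M$ each. When $\phi$ is valid for $f_0$, the shortfall is nonnegative everywhere else. Integrating over $(s,\theta)$ gives
\begin{equation}\label{eq:survivors}
\overline{\Loss}_\rho(\phi)\ge4^{1-d}\eta\,|G|/M.
\end{equation}
Taking expectations and using~\eqref{eq:choice} proves the bound for sound procedures.

\emph{Step 4: validity with probability $9/10$.} For uniform noise, take $\alpha=1$ and $C_w=\frac12$. At a query $z$, the sample laws under $f_0$ and $f_j$ have total variation distance $\eta\psi_j(z)/(2\rho)$. Give the two runs the same seed, and couple their samples maximally until they first differ. The probability that they ever differ is at most
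\[
b_j=\frac{\eta}{2\rho}\,\EE_{f_0}\sum_{i\le N}\psi_j(z_i).
\]
Since $\sum_j\psi_j\le1$, \eqref{eq:choice} gives $\sum_jb_j\le M/2$. Each run is invalid for its own model with probability at most $\frac1{10}$. Thus $\Pr_{f_0}[j\in G]\ge\frac45-b_j$, and $\EE|G|\ge3M/10$. Inequality~\eqref{eq:survivors} still holds, because $G$ is empty when the output is invalid for $f_0$.

(\emph{Exceptional levels}) On Alcove at $\rho=\frac1{10}$, the safe actions are $\{\frac1{10}\}\cup[\frac12,\frac9{10}]$. Under $f+t$ with $0<t<\frac1{10}$, the action $\frac1{10}$ has successor set $[t,\frac15+t]\not\subseteq K$. By~\eqref{eq:shifted}, the filter almost surely executes only actions $a\ge\frac12$. Hence $J^*_\phi\le\frac1{2(1-\gamma)}$, whereas $J^*(\rho)=\frac9{10(1-\gamma)}$.
\end{proof}

\section{Implementation Details}\label{app:implementation}

\textbf{Model fitting.}
The Fit step combines set-membership estimation~\cite{milanese} with polynomial interpolation. In the unit cube, take the $(\ell+1)^d$ nodes with coordinates in $\{(i+\frac12)/(\ell+1):0\le i\le\ell\}$, and rescale them to each dyadic cube. Tensor-product Lagrange interpolation at these nodes reproduces polynomials of degree at most $\ell$. Its operator norm $\lambda_*$, from node values to functions in the supremum norm, depends only on $d$ and $\ell$. Put
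\[
C_0=(\lambda_*+1)(1+d^\ell L)+dL,\qquad C_2=2n(\ell+1)^d/c_w.
\]

\begin{lemma}[Certified local model]\label{lem:fit}
Let $Q$ be a dyadic cube of side $h_k$, with $k_0\le k\le k_1$. Using at most $C_2h_k^{-\alpha\beta}$ fresh samples in expectation, one can compute a map $\hat f_k$, constant on cells, such that almost surely $\|\hat f_k-f\|\le C_0h_k^\beta$ throughout $Q$.
\end{lemma}

\begin{proof}
Let $\tau=h_k^\beta\le1$. At a node $z$, let $y_i^{\max}$ and $y_i^{\min}$ be the extreme values of coordinate $i$ among the samples drawn there. Sample until $y_i^{\max}-y_i^{\min}\ge2\rho-2\tau$ for every $i$. Almost surely all noise vectors lie in $B$, so
\[
f_i(z)\in[\,y_i^{\max}-\rho,\ y_i^{\min}+\rho\,].
\]
At the stopping time, the midpoint of this interval is within $\tau$ of $f_i(z)$. Because $\rho\le1$, sampling has stopped once each of the $2n$ events $\{w_i>1-\tau\}$ and $\{w_i<-1+\tau\}$ has occurred. Summing their mean waiting times bounds the expected cost of the node by $2n/(c_w\tau^\alpha)$.

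Let $P$ interpolate these midpoints, and let $T$ be the Taylor polynomial of $f$ of degree $\ell$ at the center of $Q$. Taylor's theorem gives $\|f-T\|\le d^\ell L\tau$ on $Q$. Interpolation reproduces $T$, so $\|P-T\|\le\lambda_*(1+d^\ell L)\tau$ on $Q$. Define $\hat f_k$ on each cell as the value of $P$ at the center of that cell. Cells have side at most $\tau$ and $f$ is $dL$-Lipschitz, so this adds at most $dL\tau$ to the error. The total is at most $C_0\tau$.
\end{proof}

\textbf{Filter evaluation.}
There are $O(\delta^{-d})$ cells. Each pruning test asks whether a box is contained in a finite union of boxes, so synthesis is a finite computation. At runtime, the filter looks up the cell containing $(s,a)$ and either passes the action or returns a stored fallback.

\end{document}
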